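# The Sample Complexity and Irreducible Error of Learning a Generic Preference Vector from Discrete Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who compares answers through a linear score of $n$ ratings confines the unknown preference vector to a feasibility region on the unit sphere. We determine how fast this region shrinks, and where it stops, when the ratings lie on a fixed scale $\{0,\dots,d\}$.

We assume that the preference vector is uniformly random. We also assume that the law of the rating differences is invariant under coordinate sign changes and varies by a bounded factor when one coordinate is altered. This covers binomial ratings with the same parameters for both answers.

With probability tending to one as $n$ grows, and at all sample sizes simultaneously, the region has diameter of order $\min\{1,n/D\}$, where $D$ is the number of *distinct* rating differences observed. The constants depend only on the scale and on the bounded factor, and no estimator has an error of smaller order. In particular, the irreducible error is $\Theta(n(2d+1)^{-n})$. For i.i.d. ratings we also find the sample complexity exponent at every exponentially small accuracy above this floor.

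**Keywords:** Alignment, Feasibility Region, Discrete Ratings, Sample Complexity, Threshold Functions

# 1 | Introduction

Human feedback is usually ordinal: a person reports which of two answers is better, but not by how much. The answers themselves are often described on coarse scales, for example by marks from 0 to 3 for clarity, tone and relevance. An alignment procedure must infer from these data how much each property matters to the person.

### Motivation

Simeone [1] casts this task as a linear feasibility problem. Each comparison restricts the preference vector to a halfspace, and the Cutting Plane Preference Learner (CPPL) returns the normalized mean of the resulting region. That work observes that discrete ratings leave an irreducible error, since a whole region of vectors orders all possible answers identically.

The analysis in [1] replaces binomial ratings by Gaussians. It applies only to accuracies above a multiple of $d^{-1/2}$, and gives no information on the scale $d=3$ used in its experiments. The actual size of the irreducible error, and the cost of approaching it, are left open.

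### Goal

We seek the size of the feasibility region up to constant factors, for a fixed scale, many features and a generic preference vector. We want this at every sample size, including the limit in which every possible comparison has been made.

### Original Contribution

Let $V_k$ be the region after $k$ comparisons, and let $D_k$ count the distinct rating differences among them. Under the assumptions of Section 3.3, Theorem 4.1 shows that, with high probability,

$$\operatorname{diam}V_k\asymp\min\{1,\,n/D_k\}\qquad\text{for all }1\le k\le\infty .$$

Gaussian contexts give the rate $n/k$. A new discrete comparison is therefore worth as much as a Gaussian one, up to a constant, until no new comparisons remain.

The lower bound is a classical counting argument, and the contribution is the matching upper bound. Its hardest case is $k=\infty$, where the constraints form a deterministic set and there is no sampling randomness to exploit. We handle it by comparing the constraints that pass closest to the preference vector with an independent sample from a much wider neighbourhood.

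## 1.1. Outline

Chapter 2 reviews earlier work, and Chapter 3 states the model. Chapter 4 proves the main theorem. Chapter 5 derives the irreducible error, the sample complexity and a guarantee for inconsistent labels. Chapter 6 discusses limitations.

# 2 | Related Works

We first describe two problems that supply tools for our analysis, and then review the guarantees available for recovering a vector from signs.

## 2.1. Related Problems and Solutions

### 2.1.1. Counting Threshold Functions

The hyperplanes orthogonal to the points of $\{\pm1\}^n$ cut the sphere into $2^{n^2-n\log_2n+O(n)}$ regions. This follows from work of Odlyzko [2] and Kahn, Komlós and Szemerédi [3] on spans of random sign vectors; see [4] for the history. Anthony [5] studies the facets of these regions.

A count does not exclude long, thin regions, so it gives no upper bound on the estimation error. Our Lemma 2 is an elementary variant of Odlyzko's theorem.

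### 2.1.2. Number Partitioning

Borgs, Chayes, Mertens and Nair [6] and Bovier and Kurkova [7] show that any fixed number of consecutive values of a random linear form on the cube behave as in a Poisson process. We borrow their computation of factorial moments through joint densities, with linearly dependent tuples treated separately.

A fixed number of constraints cannot enclose a region in growing dimension. We need the joint geometry of $Kn$ constraints for a large constant $K$, uniformly over all directions.

## 2.2. State of the Art

For Gaussian contexts, and for centred isotropic log-concave ones, the optimal error is of order $n/k$ [8, 9]. Lower bounds by counting regions are standard in one-bit sensing [10].

For sub-Gaussian measurements, Ai, Lapanowski, Plan and Vershynin [11] prove recovery up to an additive power of $\|v^*\|_\infty$, which is at best polynomially small in $n$. Dirksen and Mendelson [12] remove this obstruction with random thresholds, which the comparison protocol does not provide.

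Chardon, Lerasle and Mourtada [13] obtain Gaussian-like behaviour of logistic regression with i.i.d. coordinates down to the scale $n^{-1/2}$, and raise the question of finer scales in generic directions. Like them, we study the law of a context conditioned on a near-tie. Our Lemmas 3 and 4 do so with the Fourier method of Littlewood–Offord theory [14].

That method reaches exponentially small scales, but does not by itself identify the correct exponent. To our knowledge, neither the order of the irreducible error nor the rate $n/D_k$ appears in the literature.

# 3 | Problem Formulation and Methods

This chapter recalls the protocol of [1] and states our assumptions. Norms are Euclidean unless marked otherwise, and $n\ge2$.

## 3.1. Interaction Protocol

In each round the user sees two answers with context vectors $\mathbf c_1,\mathbf c_2\in\{0,\dots,d\}^n$ and selects one. Only the difference $X=\mathbf c_1-\mathbf c_2$ matters.

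We allow $X\in\mathcal A^n$ for any finite set $\mathcal A\subset\mathbb Z$ with $\mathcal A=-\mathcal A$ and $|\mathcal A|\ge2$, and write $d=\max\mathcal A$. Ratings give $\mathcal A=\{-d,\dots,d\}$, and the Boolean cube gives $\mathcal A=\{\pm1\}$. The differences $X_1,X_2,\dots$ are i.i.d. with law $p$.

## 3.2. Offline Feasibility Problem

Let $S_k=\{X_1,\dots,X_k\}$, regarded as a set, and let $D_k=|S_k|$. Denote the preference vector by $v^*$. For a unit vector $w$, define

$$\operatorname{dis}_k(w)=\#\{x\in S_k:\langle x,v^*\rangle\langle x,w\rangle<0\}.$$

The feasibility region is $V_k=\{w\in\mathbb S^{n-1}:\operatorname{dis}_k(w)=0\}$. We include $k=\infty$ by setting $S_\infty=\mathcal A^n$. Area is normalized so that the sphere has area one.

## 3.3. Model Assumptions

**Assumption 1. Linearity.** *The label of a comparison $x$ is the sign of $\langle x,v^*\rangle$.*

This is the model of [1]. Corollary 3 allows deviations from it.

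**Assumption 2. Generic Preference.** *The vector $v^*$ is uniform on $\mathbb S^{n-1}$ and independent of the contexts.*

Some directions must be excluded. The vectors $(1,t,\dots,t^{n-1})$ with $0<t<1/(d+1)$ all induce the lexicographic order, so their region has diameter at least of order $1/d$ for every $n$. Under Assumption 2, almost surely the only tie is the uninformative comparison $x=0$.

**Assumption 3. Sign Symmetry.** *The probability $p(x)$ depends only on $(|x_1|,\dots,|x_n|)$.*

**Assumption 4. Bounded Ratios.** *For some $\lambda\in(0,1]$, we have $p(x')\ge\lambda p(x)$ whenever $x,x'\in\mathcal A^n$ differ in one coordinate.*

Suppose that, given the query, the two answers are i.i.d., their ratings are independent, and each mark has probability at least $\beta$. Then Assumptions 3 and 4 hold with $\lambda=\beta^2$, conditionally on the query and hence after averaging over it. Features may thus have different laws and be dependent through the query. The binomial model analysed in [1] is a special case.

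# 4 | Algorithm and Analysis

After recalling the estimator, we study the context distribution near a tie and then bound the feasibility region.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\mathcal A,\lambda)$ and may change from line to line. Except in Lemma 5, the lemmas assume that $n$ is sufficiently large in terms of $(\mathcal A,\lambda)$.

We use the standard net estimates [15, Chapter 4]. The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. Restricting a linear, quadratic or bilinear form to such nets loses at most a factor 2 in its norm.

## 4.1. Algorithm

**Algorithm 4.1** Cutting Plane Preference Learner [1]

1. Form $V_k$ from the labelled comparisons.
2. Compute the mean of the uniform measure on $V_k$.
3. Return its normalization $\hat v_k$, or a fixed unit vector if $V_k$ is the whole sphere.

The constraints define a convex cone, so $\hat v_k\in V_k$. Our upper bounds apply equally to any other point of $V_k$.

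## 4.2. Structure of the Context Distribution

Call a law $\mu$ on $\mathcal A^n$ *admissible* if it satisfies Assumptions 3 and 4. All estimates below are uniform over admissible laws. Put $\kappa=\lambda/|\mathcal A|$. For $x\sim\mu$, write $a=(|x_j|)_{j\le n}$, and call $a$ *rich* if at least $\kappa n$ of its entries equal $d$.

**Lemma 1** (Admissible Laws)**.** *Let $x\sim\mu$.*

1. *Given the other coordinates, $x_j$ takes each value in $\mathcal A$ with probability at least $\kappa$.*
2. *Given $a$, we have $x_j=a_j\varepsilon_j$ with independent uniform signs. Hence $\mathbb E_\varepsilon e^{\langle\zeta,x\rangle}\le e^{d^2\|\zeta\|^2/2}$ for all $\zeta\in\mathbb R^n$.*
3. *The vector $a$ is rich except with probability $e^{-2\kappa^2n}$.*

*Proof.* Part 1 follows from Assumption 4. Part 2 follows from Assumption 3 and $\cosh y\le e^{y^2/2}$. By part 1, the number of entries of $a$ equal to $d$ stochastically dominates $\mathrm{Bin}(n,2\kappa)$. Hoeffding's inequality gives part 3. □

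Call a linearly independent tuple $x_1,\dots,x_m\in\mathcal A^n$ *degenerate* if its span contains a point of $\mathcal A^n$ other than $0,\pm x_1,\dots,\pm x_m$.

**Lemma 2** (Spans of Few Comparisons)**.** *An $m$-dimensional subspace contains at most $|\mathcal A|^m$ points of $\mathcal A^n$. The degenerate $m$-tuples have $\mu^{\otimes m}$-measure at most $|\mathcal A|^{m^2+m}(1-\kappa^2)^n$.*

*Proof.* Some $m$ coordinates determine each point of the subspace, which proves the first claim.

For a degenerate tuple, $\sum_i\alpha_ix_i\in\mathcal A^n$ for some $\alpha\notin\{0,\pm e_1,\dots,\pm e_m\}$. This $\alpha$ solves an invertible $m\times m$ system whose entries and right side lie in $\mathcal A$. It therefore belongs to a fixed list of at most $|\mathcal A|^{m^2+m}$ vectors.

Fix such an $\alpha$. If $\alpha_i$ is its only nonzero entry, then $\alpha_i\mathcal A\not\subseteq\mathcal A$, since the two sets have equal sizes and different maxima. If two entries $\alpha_i,\alpha_{i'}$ are nonzero, then $|\alpha_i\mathcal A+\alpha_{i'}\mathcal A|\ge2|\mathcal A|-1$, so no translate of this set fits in $\mathcal A$.

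In either case, condition on every entry of the tuple except the $j$-th coordinates of these one or two vectors. By Lemma 1, the $j$-th coordinate of $\sum_i\alpha_ix_i$ leaves $\mathcal A$ with probability at least $\kappa^2$. Multiply over $j$ and sum over $\alpha$. □

From now on, $v^*=g/\|g\|$ with $g\sim\mathcal N(0,I_n/n)$. Put $T=e^{4\sqrt n}$.

**Lemma 3** (Regular Directions)**.** *Except with probability $e^{-c\sqrt n}$, we have $1/2\le\|g\|\le2$, $\|g\|_\infty\le n^{-1/4}$, and*

$$\sum_{j\in I}\sin^2(\theta dg_j)\ge c\min\{\theta^2,n\}\qquad\text{whenever }|I|\ge\kappa n/2,\ |\theta|\le T.\tag{4.1}$$

*Proof.* The norm conditions fail with probability at most $2e^{-cn}+2ne^{-\sqrt n/2}$.

Choose $\gamma\in(0,1)$ so that $\mathbb P(\sqrt n|g_j|\notin[\gamma,1/\gamma])\le\kappa/8$. Except with probability $e^{-cn}$, fewer than $\kappa n/4$ indices fall outside this range. For $|\theta|\le\gamma\sqrt n/d$, every other index satisfies $|\theta dg_j|\le1$, and hence $\sin^2(\theta dg_j)\ge\gamma^2\theta^2/(2n)$. This proves (4.1) for these $\theta$.

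For larger $|\theta|$, the Gaussian $\theta dg_j$ has standard deviation at least $\gamma$, so its density modulo $\pi$ is at most $C$. Choose a constant $\gamma'>0$ with $\mathbb P(|\sin(\theta dg_j)|\le2\gamma')\le\kappa/8$. Again, fewer than $\kappa n/4$ indices satisfy this inequality, except with probability $e^{-cn}$.

Take a union bound over a grid of spacing $\gamma'/d$ in the remaining range of $\theta$, which has $O(T)$ points. Since $|g_j|\le1$, at every $\theta$ in that range fewer than $\kappa n/4$ indices have $|\sin(\theta dg_j)|\le\gamma'$. This proves (4.1). □

We call such a $g$ *regular*. Let $\psi(y)=\max\{0,1-|2y-1|\}$, and define the measure

$$\nu_s(x)=\mu(x)\,s^{-1}\psi(\langle x,g\rangle/s).$$

It is supported on the slab $0<\langle x,g\rangle<s$.

**Lemma 4** (Law of a Near-Tie)**.** *There is $s_0=s_0(\mathcal A,\lambda)>0$ such that, for regular $g$ and $e^{-\sqrt n}\le s\le s_0$:*

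1. *$\int e^{c\langle x,u\rangle^2}d\nu_s\le C$ whenever $\|u\|\le1$;*
2. *$\|\int x\,d\nu_s\|\le Cs$;*
3. *$\int\langle x,u\rangle^2d\nu_s\ge c$ for every unit vector $u\perp g$.*

*Proof.* Condition on $a$. By Lemma 1, the non-rich $a$ contribute to $\int f\,d\nu_s$ at most $s^{-1}e^{-cn}\sup_a\mathbb E_\varepsilon|f|\le s\sup_a\mathbb E_\varepsilon|f|$ in absolute value.

Fix a rich $a$, and set $\phi(\theta)=\mathbb E_\varepsilon[f(x)e^{i\theta\langle x,g\rangle}]$. The transform $\hat\psi(\xi)=\int\psi(y)e^{-i\xi y}dy$ satisfies $|\hat\psi(\xi)|\le\min\{1/2,8/\xi^2\}$ and $|\hat\psi(\xi)-1/2|\le|\xi|/4$. Suppose that

$$|\phi|\le B\ \text{ everywhere},\qquad|\phi(\theta)|\le Be^{-c\min\{\theta^2,n\}}\ \text{ for }|\theta|\le T.\tag{4.2}$$

Fourier inversion then gives

$$\mathbb E_\varepsilon\big[f(x)s^{-1}\psi(\langle x,g\rangle/s)\big]=\frac1{2\pi}\int\hat\psi(s\theta)\phi(\theta)\,d\theta=\frac1{4\pi}\int_{-\sqrt n}^{\sqrt n}\phi(\theta)\,d\theta+O(Bs).\tag{4.3}$$

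Indeed, the ranges $\sqrt n<|\theta|\le T$ and $|\theta|>T$ contribute $O(BTe^{-cn})$ and $O(B/(s^2T))$, respectively.

*Part 1.* We show that $\int e^{\langle\zeta,x\rangle}d\nu_s\le Ce^{C\|\zeta\|^2}$ for all $\zeta$. Averaging over $\zeta=\sqrt{2c}\,Gu$, with $G$ standard normal and $c$ small, then proves the claim.

If $\|\zeta\|^2\ge\sqrt n$, use Lemma 1 and $s^{-1}\le e^{\|\zeta\|^2}$. Otherwise at least $\kappa n/2$ indices have $a_j=d$ and $|\zeta_j|\le1$. For $f=e^{\langle\zeta,x\rangle}$,

$$|\phi(\theta)|^2=\prod_j\big(\cosh^2(a_j\zeta_j)-\sin^2(\theta a_jg_j)\big).$$

Applying (4.1) to those indices gives (4.2) with $B=e^{d^2\|\zeta\|^2/2}$. Now use (4.3).

*Part 2.* Fix a unit vector $u$, and put $b_j=a_jg_j$ and $z_j=a_ju_j$. For $f=\langle x,u\rangle$ and $f=\langle x,u\rangle^2$, the function $\phi$ is respectively

$$\phi_1=i\sum_jz_j\sin(\theta b_j)\prod_{l\ne j}\cos(\theta b_l),$$

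$$\phi_2=\|z\|^2\prod_l\cos(\theta b_l)-\sum_{j\ne j'}z_jz_{j'}\sin(\theta b_j)\sin(\theta b_{j'})\prod_{l\ne j,j'}\cos(\theta b_l).$$

Both are bounded by $d^2$. For $|\theta|\le T$, each cosine product has modulus at most $e^{-c\min\{\theta^2,n\}}$ by (4.1). Also $\sum_j|z_j\sin(\theta b_j)|\le C\min\{|\theta|,\sqrt n\}$. Thus both functions satisfy (4.2) with $B=C$. Since $\phi_1$ is odd, (4.3) proves part 2.

*Part 3.* We have $c\le\|b\|\le2d$, the lower bound coming from (4.1) at $\theta=1$. Also $\|b\|_\infty\le dn^{-1/4}$. For $|\theta|\le\log n$, Taylor expansion gives

$$\begin{aligned}\phi_2(\theta)&=\Big(\|z\|^2-\big(\textstyle\sum_jz_j\tan\theta b_j\big)^2+\sum_jz_j^2\tan^2\theta b_j\Big)\prod_l\cos\theta b_l\\&=\big(\|z\|^2-\theta^2\langle z,b\rangle^2\big)e^{-\theta^2\|b\|^2/2}+O(n^{-1/2}\log^6n).\end{aligned}$$

By (4.2), the range $\log n<|\theta|\le\sqrt n$ contributes $o(1)$. Hence (4.3) equals

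$$\frac{\Delta(a)}{2\sqrt{2\pi}\,\|b\|^3}+O(s)+o(1),$$

where, by Lagrange's identity,

$$\Delta(a)=\|z\|^2\|b\|^2-\langle z,b\rangle^2=\sum_{j<l}a_j^2a_l^2(u_jg_l-u_lg_j)^2.$$

For $u\perp g$, Lemma 1 gives $\mathbb E\Delta\ge\kappa^2\|g\|^2\ge\kappa^2/4$. Since $0\le\Delta\le4d^4$, discarding the non-rich $a$ changes this expectation by $o(1)$. Taking $s_0$ small proves part 3. □

## 4.3. Sample Complexity

We begin with the lower bound. For the upper bound we study the observed comparisons in a slab, first when the slab is wide and then when it is too thin for Lemma 4.

### 4.3.1. Lower Bound

**Lemma 5** (Counting Bound)**.** *Let $S\subset\mathbb R^n$ be a fixed finite set, let $\bar D=\max\{|S|,n\}$, and let $\gamma>0$. Any estimator $\hat v$ that depends on the uniform vector $v^*$ only through the labels of $S$ satisfies*

$$\mathbb P\big(\|\hat v-v^*\|\le\gamma n/\bar D\big)\le6(e\gamma)^{n-1}.$$

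*The same bound holds for the probability that the region containing $v^*$ has area at most $(\gamma n/\bar D)^{n-1}$.*

*Proof.* By Schläfli's bound [16], there are at most $2\sum_{i<n}\binom{\bar D-1}{i}\le6(e\bar D/n)^{n-1}$ regions. This proves the second claim.

Given its internal randomness, the estimator is constant on each region. A ball of radius $\epsilon$ meets the sphere in area at most $\epsilon^{n-1}$, by monotonicity of surface area for convex bodies. Summing over the regions proves the first claim. □

The lemma also applies to Gaussian contexts. Consequently, the sample size of order $\sqrt n\log(n/\delta)/\epsilon$ stated in [1, Theorem 4.2] cannot suffice for large $n$. We use none of the bounds of [1].

### 4.3.2. Wide Slab Case

Let $K$ be a sufficiently large constant, fixed in terms of $(\mathcal A,\lambda)$. The constants $c,C,L_0,L$ in Lemmas 6–11 do not depend on $K$.

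Fix an admissible $\mu$ and a number $\Lambda>0$ with $\Lambda\mu(x)\le1$ for all $x$. Set

$$N=Kn,\qquad\eta=N/\Lambda,\qquad\sigma=e^{-\sqrt n}.$$

In Lemmas 6–11 we assume $\eta\le K^{-1/2}\le s_0$.

For $s\ge\eta$, let $Z_s$ be the random set that, given $g$, contains each $x$ independently with probability $N\nu_s(x)$. This probability is at most $\Lambda\mu(x)\le1$. For a set $Z$, write $M=\sum_{x\in Z}xx^\top$.

**Definition 1** (Balanced Set)**.** *A set $Z$ is $L$-balanced if $\|g\|\ge1/2$ and:*

- **(B1)** $|Z|\le LN$;
- **(B2)** $\|\sum_{x\in Z}x\|\le L\sqrt{Nn}$;
- **(B3)** $\sum_{x,y\in Z,\,x\ne y}\langle x,y\rangle^8\le LN^2n^4$;
- **(B4)** $u^\top Mu\ge N/L$ *for every unit vector* $u\perp g$.

**Lemma 6** (Wide Slabs Are Balanced)**.** *There is $L_0\ge2$ such that, for each $s$ with $\max\{\eta,\sigma\}\le s\le K^{-1/2}$, the set $Z_s$ is $L_0$-balanced and $\|M\|_{\rm op}\le L_0N$, except with probability $e^{-cn^{1/8}}$.*

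*Proof.* By Lemma 3 we may condition on a regular $g$. Independence gives

$$\log\mathbb E\exp\Big(\tau\sum_{x\in Z_s}f(x)\Big)\le N\int(e^{\tau f}-1)\,d\nu_s.\tag{4.4}$$

Let $f$ be $1$, $\langle x,u\rangle$ or $\langle x,u\rangle^2$, where $u$ is a unit vector. By part 1 of Lemma 4, the right side is at most $N\tau\int f\,d\nu_s+CN\tau^2$ for $|\tau|\le c$. Taking $\tau=\pm K^{-1/2}$ shows that

$$\Big|\sum_{x\in Z_s}f(x)-N\int f\,d\nu_s\Big|\le C\sqrt{Nn}$$

except with probability $2e^{-3n}$. A union bound over a net makes this uniform in $u$. Since $Ns\le\sqrt{Nn}=N/\sqrt K$, Lemma 4 gives (B1), (B2), (B4) and the bound on $\|M\|_{\rm op}$.

For (B3), fix $x\in\mathcal A^n$ and let $f(y)=\langle y,x/(d\sqrt n)\rangle^8$. Lemma 4 gives $\int f\,d\nu_s\le C$ and $\nu_s(f>\sqrt n)\le Ce^{-cn^{1/8}}$. Apply (4.4) to $\min\{f,\sqrt n\}$ with $\tau=n^{-1/2}$. This yields $\sum_{y\in Z_s\setminus\{x\}}f(y)\le CN$, except with probability $CNe^{-cn^{1/8}}+e^{-\sqrt n}$.

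This event is independent of $\{x\in Z_s\}$, and $\sum_x\mathbb P(x\in Z_s\mid g)\le CN$. The bound therefore holds for all $x\in Z_s$ at the cost of a factor $CN$ in the failure probability. Together with (B1), it gives (B3). □

### 4.3.3. Thin Slab Case

When $\eta<\sigma$, we average over $g$ instead of conditioning on it.

**Lemma 7** (Inclusion Probabilities)**.** *Let $x_1,\dots,x_m\in\mathcal A^n$ be linearly independent, with Gram matrix $\Gamma$. For $s\ge\eta$,*

$$\mathbb P(x_1,\dots,x_m\in Z_s)=(1-\xi)\Big(\frac N{2\sqrt{2\pi}}\Big)^m\frac{\prod_i\mu(x_i)}{\sqrt{\det(\Gamma/n)}},\qquad0\le\xi\le s^2(md^2n)^m.\tag{4.5}$$

*The factor multiplying $1-\xi$ is at most $(N\sqrt n)^m\prod_i\mu(x_i)$.*

*Proof.* The vector $(\langle x_i,g\rangle)_i$ has density

$$(2\pi)^{-m/2}\det(\Gamma/n)^{-1/2}\exp(-ny^\top\Gamma^{-1}y/2).$$

The matrix $\Gamma$ is integral and positive definite, so $\det\Gamma\ge1$. Its trace is at most $md^2n$, so its least eigenvalue is at least $(md^2n)^{1-m}$. On $[0,s]^m$, the exponential therefore lies between $1-s^2(md^2n)^m$ and $1$. Integrate against $\prod_iN\mu(x_i)s^{-1}\psi(y_i/s)$, using $\int\psi=1/2$. □

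The main term of (4.5) does not depend on $s$, which allows us to compare two slabs. Put $r=\lceil n^{1/18}\rceil$. Call a statistic *tame* if it has the form

$$\Phi(Z)=\sum_{W\subseteq Z,\ |W|\le4r}F(W),\qquad|F|\le e^{r^2},$$

where $F$ does not depend on $g$. Any sum over tuples from $Z$ of length at most $4r$, with repetitions allowed and deterministic terms bounded by $n^{Cr}$, is tame. Indeed, each set $W$ arises from at most $n^{Cr}$ tuples, and $r\log n=o(r^2)$.

**Lemma 8** (Change of Scale)**.** *Let $\eta<\sigma$ and $B\ge0$. Suppose that $\Phi$ and $\Phi^2$ are tame, and that $\Phi(Z_\sigma)\le B$ on the event of Lemma 6. Then $\mathbb E\Phi(Z_\eta)\le B+e^{-r}$.*

*Proof.* For $s\in\{\eta,\sigma\}$, write $\mathbb E\Phi(Z_s)=\sum_WF(W)\mathbb P(W\subseteq Z_s)$.

Over linearly independent sets $W$, the main terms of (4.5) sum to at most $\sum_{m\le4r}(N\sqrt n)^m\le e^{r^2}$. Their relative errors satisfy $\xi\le e^{r^2-2\sqrt n}$.

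A dependent set $W$ with $\mathbb P(W\subseteq Z_s)>0$ contains neither $0$ nor two opposite points, because the slab is one-sided. A basis $W_0\subsetneq W$ of its span is therefore degenerate. By Lemma 2, each $W_0$ arises from at most $e^{Cr^2}$ sets $W$. Using $\mathbb P(W\subseteq Z_s)\le\mathbb P(W_0\subseteq Z_s)$ and Lemmas 2 and 7, we get

$$\sum_{W\text{ dependent},\ |W|\le4r}\mathbb P(W\subseteq Z_s)\le e^{Cr^2}(1-\kappa^2)^n.$$

It follows that $|\mathbb E\Phi(Z_\eta)-\mathbb E\Phi(Z_\sigma)|\le e^{-\sqrt n}$. The same estimates give $\mathbb E\Phi(Z_\sigma)^2\le e^{Cr^2}$. Applying Cauchy–Schwarz on the exceptional event of Lemma 6 yields

$$\mathbb E\Phi(Z_\sigma)\le B+e^{Cr^2-cn^{1/8}}.$$

Since $r^2=O(n^{1/9})$, the claim follows. □

**Lemma 9** (Thin Slabs Are Balanced)**.** *The set $Z_\eta$ is $L$-balanced with $L=9L_0$, except with probability $e^{-cr}$.*

*Proof.* By Lemma 6, we may assume $\eta<\sigma$. Let $\Psi$ be any of the nonnegative statistics

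$$\frac{|Z|}{L_0N},\qquad\frac{\|\sum_{x\in Z}x\|^2}{L_0^2Nn},\qquad\frac{\sum_{x\ne y}\langle x,y\rangle^8}{L_0N^2n^4}.$$

Lemma 8 gives $\mathbb E\Psi(Z_\eta)^r\le2$, so $\mathbb P(\Psi(Z_\eta)>e)\le2e^{-r}$. This proves (B1)–(B3).

For (B4), let $\ell_1\le\dots\le\ell_n$ be the eigenvalues of $M/(L_0N)$, and take

$$\Phi=\operatorname{tr}\big(I-M/(L_0N)\big)^{2r}=\sum_i(1-\ell_i)^{2r}.$$

Both $\Phi$ and $\Phi^2$ are tame, because $\operatorname{tr}M^j=\sum_{x_1,\dots,x_j\in Z}\langle x_1,x_2\rangle\cdots\langle x_j,x_1\rangle$. On the event of Lemma 6, all $\ell_i$ lie in $[0,1]$, and the min–max principle gives $\ell_2\ge L_0^{-2}$. Lemma 8 therefore yields

$$\mathbb E\Phi(Z_\eta)\le1+ne^{-2r/L_0^2}+e^{-r}.$$

The leading 1 is accounted for by the direction $v^*$. For $Z_\eta$, the condition $\|g\|\ge1/2$ implies

$$L_0N\ell_1\le v^{*\top}Mv^*\le4\eta^2|Z_\eta|.\tag{4.6}$$

Since $(1-y)^{2r}\ge\max\{0,1-2ry\}$ and $\mathbb E|Z_\eta|\le N\sqrt n$, we obtain $\mathbb E(1-\ell_1)^{2r}\ge1-e^{-r}$. All terms of $\Phi$ are nonnegative, so subtraction gives

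$$\mathbb E(1-\ell_2)^{2r}\le e^{-r/L_0^2}.$$

If $\ell_2\le1/(8L_0^2)$, then $(1-\ell_2)^{2r}\ge e^{-r/(2L_0^2)}$. By Markov's inequality, this has probability at most $e^{-r/(2L_0^2)}$. Outside that event, every unit vector $u\perp v^*$ satisfies

$$u^\top Mu+v^{*\top}Mv^*\ge L_0N(\ell_1+\ell_2)\ge N/(8L_0).$$

By (4.6) and (B1), $v^{*\top}Mv^*=o(N)$. This proves (B4). □

### 4.3.4. General Case

Balance alone does not enclose the region, because a few large positive values of $\langle x,u\rangle$ could account for (B4). To exclude this we use subsets whose size is proportional to $n$. Put $m_0=\lfloor nK^{-1/4}\rfloor$.

**Lemma 10** (Well-Separated Subsets)**.** *Except with probability $e^{-cn}$, the following hold.*

- **(B5)** *Every $x\in Z_\eta$ has $\|x\|^2\ge\kappa n$.*
- **(B6)** *If $m\le m_0$ and $x_1,\dots,x_m\in Z_\eta$ have Gram determinant at least $(\kappa n/2)^m$, then $\sum_i\langle x_i,u\rangle^2\le64d^2n$ for every unit vector $u$.*

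*Proof.* By Lemmas 1 and 7, the expected number of points violating (B5) is at most $N\sqrt n\,e^{-2\kappa^2n}$.

Let $R$ be a matrix with $m\le n$ independent rows of law $\mu$. For unit vectors $z,u$, Lemma 1 gives $\mathbb P(z^\top Ru>4d\sqrt n)\le e^{-8n}$. Hence

$$\mathbb P(\|R\|_{\rm op}>8d\sqrt n)\le81^ne^{-8n}\le e^{-3n}.$$

By (4.5), the expected number of $m$-sets violating (B6) is at most

$$\frac{(N\sqrt{2/\kappa})^m}{m!}e^{-3n}\le\big(eK^{5/4}\sqrt{2/\kappa}\big)^{nK^{-1/4}}e^{-3n}\le e^{-2n}$$

for large $K$. Sum over $m\le m_0$. □

**Lemma 11** (Every Direction Is Blocked)**.** *Suppose that $Z\subseteq\mathcal A^n$ satisfies (B1)–(B6). For every unit vector $u\perp g$, at least $n$ points $x\in Z$ have $\langle x,u\rangle<-K^{-1/2}$.*

*Proof.* Order $Z$ so that $\alpha_j=|\langle x_j,u\rangle|$ is nonincreasing, and put $J=\min\{|Z|,\lceil50L^3n\rceil\}$. We first show that

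$$\sum_{j\le J}\alpha_j^2\le C\sqrt K\,n.\tag{4.7}$$

Scan $x_1,\dots,x_J$. Select a point when its squared distance from the span of the previously selected points is at least $\kappa n/2$. Let $m_j$ be the number selected among the first $j$, and let $P_j$ be the orthogonal projection onto their span.

By (B5), $\|P_jx_i\|^2\ge\kappa n/2$ for every $i\le j$. With $M_j=\sum_{i\le j}x_ix_i^\top$, this gives

$$j\kappa n/2\le\operatorname{tr}(P_jM_j)\le\sqrt{m_j}\,\|M_j\|_F.$$

On the other hand, Hölder's inequality and (B3) give, for $j\le J$,

$$\|M_j\|_F^2=\sum_{i,i'\le j}\langle x_i,x_{i'}\rangle^2\le jd^4n^2+j^{3/2}(LN^2n^4)^{1/4}\le C\sqrt K\,jn^2.$$

Thus $j\le C\sqrt K\,m_j$. Also $J\le\sqrt K\,m_0$ for large $K$, so $j\le C\sqrt K\min\{m_j,m_0\}$.

Let $I$ index the first $\min\{m_J,m_0\}$ selected points. Summing by parts, with $\alpha_{J+1}$ replaced by zero, gives

$$\sum_{j\le J}\alpha_j^2=\sum_{j\le J}j(\alpha_j^2-\alpha_{j+1}^2)\le C\sqrt K\sum_{j\le J}\min\{m_j,m_0\}(\alpha_j^2-\alpha_{j+1}^2)=C\sqrt K\sum_{i\in I}\alpha_i^2.$$

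A Gram determinant is the product of the successive squared distances, so (B6) applies to $I$. This proves (4.7).

Suppose now that fewer than $n$ points have $\langle x,u\rangle<-K^{-1/2}$. By (4.7) and Cauchy–Schwarz, their values $\alpha_j$ sum to at most $CK^{1/4}n\le L\sqrt K\,n$. By (B1), the other negative terms contribute at most $L\sqrt K\,n$.

The identity $|y|=y+2\max\{-y,0\}$ and (B2) now give $\sum_j\alpha_j\le5L\sqrt K\,n$. Consequently,

$$\sum_{j>J}\alpha_j^2\le\frac{(\sum_j\alpha_j)^2}{50L^3n}\le\frac N{2L}.$$

Together with (B4) and (4.7), this implies $Kn/(2L)\le C\sqrt K\,n$, which is false for large $K$. □

We now regard $K$ as fixed and drop the restriction on $\eta$.

**Lemma 12** (Independent Sampling)**.** *Let $S$ contain each $x$ independently with probability $\Lambda\mu(x)\le1$, independently of $g$. Let $\operatorname{dis}_S(w)$ count the $x\in S$ with $\langle x,v^*\rangle\langle x,w\rangle<0$. Except with probability $e^{-cr}$,*

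$$\|w-v^*\|\le8K^{3/2}\,\frac{n+\operatorname{dis}_S(w)}\Lambda\qquad\text{for all }w\in\mathbb S^{n-1}.$$

*Proof.* We first prove that, except with probability $e^{-cr}$, every unit vector $w$ satisfies

$$\operatorname{dis}_S(w)<n\quad\Longrightarrow\quad\|w-v^*\|\le2\sqrt K\,\eta=2K^{3/2}n/\Lambda.\tag{4.8}$$

This is trivial if $\eta>K^{-1/2}$. Otherwise, retain each $x\in S$ independently with probability $\psi(\langle x,g\rangle/\eta)$. The retained set is a copy of $Z_\eta$, so Lemmas 9–11 apply.

Write $w=v^*\cos\omega+u\sin\omega$, with $u\perp v^*$ a unit vector and $\omega\in[0,\pi]$. The $n$ points supplied by Lemma 11 satisfy $0<\langle x,v^*\rangle\le2\eta$. If $\operatorname{dis}_S(w)<n$, one of them has $\langle x,w\rangle\ge0$, and hence

$$K^{-1/2}\sin\omega\le\langle x,v^*\rangle\cos\omega.$$

This forces $\omega<\pi/2$ and $\|w-v^*\|\le\tan\omega\le2\sqrt K\,\eta$, proving (4.8).

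Next, for each power of two $m\le4|\mathcal A|^n$, colour the points of $S$ independently and uniformly with $m$ colours. Each colour class is a sample with parameter $\Lambda/m$. By Markov's inequality, at least half of the classes satisfy their version of (4.8), except with probability $2e^{-cr}$. Take a union bound over the $O(n)$ values of $m$.

Given $w$, choose the least $m\in\{1,2,4,\dots\}$ with $m>2\operatorname{dis}_S(w)/n$. Some class satisfying (4.8) contains fewer than $n$ disagreements. Thus $\|w-v^*\|\le2K^{3/2}nm/\Lambda$, and $nm\le n+4\operatorname{dis}_S(w)$. □

**Theorem 4.1** (Size of the Feasibility Region)**.** *Under Assumptions 1–4, there are $c,C>0$, depending only on $(\mathcal A,\lambda)$, such that with probability at least $1-C\exp(-n^{1/20})$ the following hold simultaneously for all $1\le k\le\infty$.*

1. *Every unit vector $w$ satisfies*
$$\|w-v^*\|\le C\,\frac{n+\operatorname{dis}_k(w)}{D_k}.\tag{4.9}$$
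2. *Each of the quantities*
$$\|\hat v_k-v^*\|,\qquad\operatorname{diam}V_k,\qquad\operatorname{area}(V_k)^{1/(n-1)}$$
*lies between $c\min\{1,n/D_k\}$ and $C\min\{1,n/D_k\}$.*

*Proof.* Enlarging $C$ covers bounded $n$. Let the comparisons arrive at the times of an independent Poisson process of rate one. The set $S(t)$ seen by time $t$ contains each $x$ independently with probability $q_t(x)=1-e^{-tp(x)}$.

Put $\Lambda(t)=\sum_xq_t(x)$. The law $q_t/\Lambda(t)$ is admissible with the same $\lambda$, because $1-e^{-\lambda y}\ge\lambda(1-e^{-y})$ for $y\ge0$.

For each integer $j\ge0$ with $2^jn<|\mathcal A|^n$, choose $t_j$ with $\Lambda(t_j)=2^jn$. There are $O(n)$ such indices. By Lemma 12 and Chernoff's bound, all the sets $S(t_j)$ satisfy the conclusion of that lemma and $|S(t_j)|\le2^{j+1}n$, except with probability $Cn(e^{-cr}+e^{-n/3})$.

If $D_k<2n$, then (4.9) is trivial. Otherwise take the largest $j$ with $2^{j+1}n\le D_k$. The observed sets are nested and $|S(t_j)|\le D_k$, so $S(t_j)\subseteq S_k$. Since $\Lambda(t_j)>D_k/4$, we obtain (4.9). Applying it to $w\in V_k$ gives the upper bounds in part 2.

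For the lower bounds, condition on the entire sequence of contexts. The set $S_k$ takes at most $|\mathcal A|^n$ values, and $\hat v_k$ depends only on this set and its labels. Apply Lemma 5 to each value with $\gamma=1/(6|\mathcal A|)$. The total failure probability is at most $C2^{-n}$. Finally, $\operatorname{diam}V_k\ge\|\hat v_k-v^*\|$. □

# 5 | Applications and Results

We apply Theorem 4.1 to unlimited data, to a prescribed accuracy, and to a user who sometimes departs from the linear model.

## 5.1. Irreducible Error

**Corollary 1** (Irreducible Error)**.** *For all $v^*$ outside a set of area $C\exp(-n^{1/20})$,*

$$c\,n|\mathcal A|^{-n}\le\operatorname{diam}V_\infty\le C\,n|\mathcal A|^{-n},$$

*where $c,C$ depend only on $\mathcal A$. Under Assumptions 1 and 2, any protocol with comparisons in $\mathcal A^n$, even an adaptive one, has error greater than $n|\mathcal A|^{-n}/6$ except with probability $12\cdot2^{-n}$.*

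*Proof.* The region $V_\infty$ does not depend on $p$, so apply Theorem 4.1 to the uniform law. Any protocol can be simulated from the labels of all of $\mathcal A^n$, so Lemma 5 gives the second claim. □

For ratings, the irreducible error is thus $\Theta(n(2d+1)^{-n})$. For $\mathcal A=\{\pm1\}$, the truth table of a homogeneous threshold function with Gaussian weights determines their direction to precision $\Theta(n2^{-n})$, with high probability. The area bound of Theorem 4.1 also recovers the known count of regions in Section 2.1.1.

## 5.2. Number of Comparisons

Write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms.

**Corollary 2** (Sample Complexity)**.** *Suppose that Assumptions 1 and 2 hold and that $p=p_1^{\otimes n}$, for a fixed symmetric law $p_1$ with support $\mathcal A$. Say that an estimator succeeds if its error is at most $\epsilon$. As $n\to\infty$, the following hold.*

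1. *Fix $0<h<H(p_1)$ and let $e^{-hn}\le\epsilon\le1/6$. With $k=\lceil Cn/\epsilon\rceil$, CPPL succeeds with probability tending to one. With $k\le n/(6\epsilon)$, every estimator succeeds with probability tending to zero.*
2. *Fix $0<h<\log|\mathcal A|$ and $\rho>0$. Let $\epsilon=e^{-hn}$, $k=\lceil e^{\rho n}\rceil$, and*
$$\rho^*(h)=h+\min\{\mathrm{KL}(\pi\|p_1):H(\pi)\ge h\},$$
*where $\pi$ ranges over laws on $\mathcal A$. If $\rho>\rho^*(h)$, CPPL succeeds with probability tending to one. If $\rho<\rho^*(h)$, every estimator succeeds with probability tending to zero.*

*Proof.* The mean $\mathbb ED_k=\sum_x(1-(1-p(x))^k)$ lies between $1-1/e$ and $1$ times $\sum_x\min\{1,kp(x)\}$. The events $\{x\in S_k\}$ are pairwise negatively correlated, so $\operatorname{Var}D_k\le\mathbb ED_k$. Hence $D_k/\mathbb ED_k\to1$ in probability whenever the mean diverges.

In part 1, the law of large numbers gives $\mathbb P(p(X)\le1/k)\to1$. Therefore $\mathbb ED_k\ge k/2$ for large $n$, and Theorem 4.1 proves sufficiency. Necessity is Lemma 5 with $\gamma=1/6$.

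In part 2, group the vectors by their empirical law $\pi$. There are polynomially many groups. Each contains $e^{nH(\pi)+O(\log n)}$ vectors, each of probability $e^{-n(H(\pi)+\mathrm{KL}(\pi\|p_1))}$. Thus

$$\frac1n\log\mathbb ED_k\longrightarrow E(\rho)=\max_\pi\min\{H(\pi),\ \rho-\mathrm{KL}(\pi\|p_1)\}.$$

If $\rho<\rho^*(h)$, no $\pi$ makes both entries at least $h$, so $E(\rho)<h$. If $\rho>\rho^*(h)$, mix a minimizer in the definition of $\rho^*(h)$ with a small amount of the uniform law. Both entries then exceed $h$, so $E(\rho)>h$. Lemma 5 and Theorem 4.1 give the two conclusions. □

We have $\rho^*(h)=h$ exactly when $h\le H(p_1)$, so the entropy marks the end of the Gaussian rate. For the $\mathrm{Bin}(3,1/2)$ ratings simulated in [1], $p_1$ is a centred $\mathrm{Bin}(6,1/2)$ law, and the asymptotic scales are as follows.

| Quantity | Scale |
|---|---|
| Accuracy at which the rate $n/k$ ends | about $5.04^{-n}$ |
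| Irreducible error | $\Theta(n7^{-n})$ |
| Comparisons needed for accuracy $7^{-n+o(n)}$ | about $11.5^n$ |

## 5.3. Inconsistent Labels

**Corollary 3** (Arbitrary Label Errors)**.** *Work on the event of Theorem 4.1. Suppose that the recorded labels are wrong for at most $q$ distinct vectors of $S_k$, chosen arbitrarily. Let $\tilde v$ be a unit vector minimizing the number of distinct vectors on which it strictly contradicts a recorded label. Then*

$$\|\tilde v-v^*\|\le C(n+2q)/D_k.$$

*Proof.* The objective is at most $q$ at $v^*$, and hence at $\tilde v$. Therefore $\operatorname{dis}_k(\tilde v)\le2q$, and (4.9) applies. □

# 6 | Conclusions

For a generic preference vector and an admissible context law, the number of distinct comparisons determines the size of the feasibility region up to constant factors. This one observable quantity accounts for the initial Gaussian rate, the slowdown caused by repetitions, and the irreducible error. The estimator of [1] is optimal in order throughout.

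The constants depend on the rating scale and have not been optimized. The results describe growth in the number of features and are not numerical guarantees for small $n$.

## 6.1. Future Works

The finite-sample theorem does not cover two answers drawn from different laws when this breaks sign symmetry, although Corollary 1 still gives their irreducible error under full support. Bounds uniform in $d$ are also left open. Finally, for i.i.d. ratings one may ask whether the leading constant of the error agrees with the Gaussian one when the sample size is replaced by the number of distinct hyperplanes.
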